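\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact]{titlesec}
\allowdisplaybreaks
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{proposition}{\normalfont\scshape Proposition}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{assumption}{\normalfont\scshape Assumption}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),itemsep=1pt,topsep=3pt}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\overset{p}{\to}}
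\newcommand{\dto}{\overset{d}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\textsc{Factor Network Autoregressions with Few Layers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study inference in the factor network autoregression (FNAR) of Barigozzi, Cavaliere and Moramarco, where $N$ series observed for $T$ periods interact through latent networks extracted from $m$ observed layers. The existing central limit theorem needs $m$ to dominate both $N$ and $\sqrt{NT}$, and it restricts the relative growth of $N$ and $T$. We construct an estimator with the same limit distribution under the single rate condition $\kappa\sqrt{NT}/m\to0$, where the bounded quantity $\kappa$ measures the idiosyncratic covariance between three groups of layers. If the groups are uncorrelated, $m$ may be fixed, and $N$ and $T$ may diverge at arbitrary rates. We also prove that the condition is necessary: when it fails, no estimator has a centered normal limit at rate $\sqrt{NT}$ throughout the model.
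\end{abstract}

\section{Introduction}

Economic units are tied to one another in many ways at once, and each kind of tie can be recorded as one layer of a network. \citet{bcm}, henceforth BCM, compress $m$ such layers on $N$ nodes into $r$ latent networks and let these drive an autoregression observed for $T$ periods. They estimate the latent networks by principal components (PC) and the coefficients $\theta$ of the autoregression by iterated least squares. Their main result, Theorem 5.3, gives a centered normal limit at rate $\sqrt{NT}$ provided that
\begin{equation}\label{eq:bcm}
\frac{\sqrt{NT}}m\to0,\qquad \frac Nm\to0,\qquad \frac{\sqrt N}T\to0,\qquad \frac TN\to0 .
\end{equation}
For homoskedastic errors the last condition is relaxed to $\sqrt T/N\to0$. The first two ask for many more layers than nodes, which is seldom the case. In the application of BCM, $m=25$, $N=24$ and $T=76$, so that $\sqrt{NT}/m\approx1.7$.

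In this paper we determine how many layers are needed. We select three groups of layers and let $\kappa$ bound the spectral norm of the covariance between the idiosyncratic networks of different groups. Weak dependence across layers gives $\kappa=O(1)$, and uncorrelated groups give $\kappa=0$. We obtain three results.

First, we construct an estimator that has the limit distribution found by BCM, under heteroskedasticity, whenever $N,T\to\infty$ and
\begin{equation}\label{eq:tau}
\tau:=\frac{\kappa\sqrt{NT}}{m}\to0 .
\end{equation}
Hence the last three conditions in \eqref{eq:bcm} can be dropped whatever the pattern of weak dependence. If the groups are uncorrelated, the first one can be dropped too. In that case $3r$ layers are enough, and the asymptotic variance is that of least squares with \emph{observed} network factors. Second, we show that \eqref{eq:tau} cannot be weakened by any estimator. Third, we show that the difficulty lies in the normalization of the network factors. For the autoregressive coefficient, the intercept and an invertible transformation of the network coefficients, it suffices that $m$ exceed a constant and $T/(m^2N)\to0$, whatever the value of $\kappa$.

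Few layers suffice because a network enters the autoregression only through a weighted average over nodes, and this average already shrinks the idiosyncratic noise. What remains is bias, caused by products of a noise term with itself. We arrange the estimator so that these products involve different groups of layers or of nodes. The only one left is the bias of \citet{nickell}, which we subtract in closed form.

Our regularity conditions are stated on the primitives of the model. They are not nested with those of BCM, and Section \ref{sec:ass} spells out the differences.

Section \ref{sec:lit} reviews earlier work. Sections \ref{sec:model} and \ref{sec:est} present the model and the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:concl} concludes. The proofs are in Appendices \ref{app:main} and \ref{app:aux}.

\medskip\noindent\textsc{Notation.}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\ip AB=\tr(A'B)$, $P_A$ for the orthogonal projector on the columns of $A$, $M_A=I-P_A$, and $\iota$ for a vector of ones. The smallest eigenvalue is $\lambda_{\min}$. The constant $C$ does not depend on $m,N,T$ and may change from line to line. Limits are taken along any sequence of models with $N,T\to\infty$, and ``w.p.a.1'' means with probability approaching one. Given $a\in\{1,2,3\}$, we always put $b=a+1$ and $c=a+2$ modulo 3.

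\section{Related literature}\label{sec:lit}

The FNAR extends the network autoregressions of \citet{zhu} and \citet{cfz}, in which the network is observed. To our knowledge, Theorem 5.3 of BCM and its GLS variant, which puts the same two conditions on $m$, are the strongest results available for its coefficients.

Our problem is one of estimated regressors. In factor-augmented regressions, \citet{baing} give conditions under which factor estimation can be ignored, while \citet{gp} and \citet{juy} correct the bias that arises when these conditions just fail. The number of series diverges in all three papers. Recovering loadings from the covariances between disjoint groups of variables goes back to \citet{ar}, and using one group as an instrument for another to \citet{madansky}; see also \citet{am}. We use both ideas. For mismeasured networks, \citet{lqt} build instruments from repeated measures of the links, and \citet{lpw} and \citet{hl} denoise a network that is sparse or of low rank. In those papers the latent network is defined on the scale of the observed one. In the FNAR, its scale and orientation have to be estimated, and this is the origin of \eqref{eq:tau}.

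Our second step belongs to the literature on panels with interactive effects. Least squares has biases of orders $1/N$ and $1/T$, which \citet{bai} and \citet{mw} correct when $N$ and $T$ are comparable. \citet{js} give method of moments estimators that are valid for any $T$, and \citet{baichen} develop likelihood methods for dynamic spatial panels with fixed $T$. We proxy the factors by cross-sectional averages, as in \citet{pesaran}, and our analytical correction is of the kind used by \citet{dve}. Two recent papers also use three sets of units. With $N$ fixed, \citet{fixedN} identifies the slopes of one unit from two other groups of units. \citet{cmy} estimate two factor spaces on separate folds and evaluate the score on a third, in the manner of \citet{nr}; they exclude dynamic models and restrict the relative growth of $N$ and $T$. We claim none of these devices as new. Our contribution is to combine the splitting of layers and of nodes in a dynamic model with latent regressors, and to identify the exact rate condition.

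\section{Model}\label{sec:model}

We observe $N$-vectors $y_0,\dots,y_T$ and $N\times N$ networks $W_{k,t}$ for $k=1,\dots,m$ and $t=0,\dots,T-1$. The FNAR of BCM is
\begin{align}
W_{k,t}&=\sum_{j=1}^r u_{kj}F_{j,t}+E_{k,t},\label{eq:net}\\
y_t&=\sum_{j=1}^r\beta_j\frac{F_{j,t-1}}N\,y_{t-1}+\rho y_{t-1}+\alpha\iota+\Lambda G_t+\epsilon_t.\label{eq:fnar}
\end{align}
The network factors $F_{j,t}$ and the $q$ node factors $G_t$ are unobserved. Their loadings are the $m\times r$ matrix $U=(u_{kj})$ and the $N\times q$ matrix $\Lambda$, which are nonrandom and have rows $u_k'$ and $\lambda_i'$. We treat $r$ and $q$ as fixed and known. The parameter of interest is $\theta=(\beta',\rho,\alpha)'$.

Stacking vectorized networks as rows turns \eqref{eq:net} into $\cW_t=U\cF_t+\cE_t$, where $\cW_t$ and $\cE_t$ are $m\times N^2$ and $\cF_t$ is $r\times N^2$. For a given stretch of periods, let $Y$ and $\epsilon$ have columns $y_t$ and $\epsilon_t$, and let $G$ have rows $G_t'$. Let $X^j$ have columns $N^{-1}F_{j,t-1}y_{t-1}$ for $j\le r$, let $X^{r+1}$ have columns $y_{t-1}$, and let $X^{r+2}=\iota\iota'$. With $\vartheta\cdot X:=\sum_k\vartheta_kX^k$, equation \eqref{eq:fnar} reads
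\[
Y=\theta\cdot X+\Lambda G'+\epsilon .
\]

\section{Estimation}\label{sec:est}

\noindent\textsc{Network factors.}
Choose a partition $\cK_1^+,\cK_2^+,\cK_3^+$ of the layers and groups $\cK_a\subseteq\cK_a^+$. The simplest choice is $\cK_a=\cK_a^+$; layers left out of the groups serve as buffers between them. Put
\[
\wh\Gamma:=\frac1{N^2T}\sum_{t=0}^{T-1}\cW_t\cW_t',
\]
and let $\wh\Gamma_{aa'}$ be its submatrix with rows in $\cK_a$ and columns in $\cK_{a'}$. Let $\wh S_a$ contain the $r$ leading left singular vectors of $\wh\Gamma_{ab}$, and set $\wh C_{aa'}:=\wh S_a'\wh\Gamma_{aa'}\wh S_{a'}$. Define
\[
\wh H_1:=\big\{\mathrm{sym}\big(\wh C_{13}\wh C_{23}^{-1}\wh C_{21}\big)\big\}^{1/2},\qquad
\wh H_a:=\wh C_{a1}\wh H_1^{-1},\quad a=2,3,
\]
where $\mathrm{sym}(A)=(A+A')/2$. Let $\check B_a$ be the $r\times m$ matrix that equals $\wh H_a^{-1}\wh S_a'$ in the columns $\cK_a$ and is zero elsewhere. Let $\check U$ be the $m\times r$ matrix that agrees with $\wh\Gamma\check B_b'$ in the rows $\cK_a^+$, for each $a$. Finally, let $\wh O$ contain orthonormal eigenvectors of $\check U'\check U$, ordered by decreasing eigenvalue, and set
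\begin{equation}\label{eq:filters}
\wh U:=\check U\wh O,\qquad \wh B_a:=\wh O'\check B_a,\qquad \wh\cF^{(a)}_t:=\wh B_a\cW_t .
\end{equation}
This gives three estimates of the same network factors, one from each group. The diagonal blocks of $\wh\Gamma$ are never used.

\medskip\noindent\textsc{Regressors and instruments.}
Assign each node to one of three blocks $\cI_1,\cI_2,\cI_3$, uniformly at random and independently of the other nodes and of everything else. For a matrix with $N$ rows, the subscript $a$ selects the rows in $\cI_a$. The regressors $\wh X^k$ are defined as $X^k$, except that the rows in $\cI_a$ are computed from $\wh\cF_t^{(a)}$. The instruments $\wh Z^k$ are defined in the same way, but their rows in $\cI_a$ are computed from $\wh\cF_t^{(c)}$. For $k>r$ we have $\wh X^k=\wh Z^k=X^k$.

\medskip\noindent\textsc{Pilot estimator.}
Take $T_0\to\infty$ with $T_0/T\to0$, for instance $T_0=\lceil\sqrt T\rceil$. On the \emph{pilot periods} $1,\dots,T_0$, let $(\wt\theta,\wt\Theta)$ minimize
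\begin{equation}\label{eq:pilot}
\|Y-\vartheta\cdot\wh X-\Theta\|_F\quad\text{subject to}\quad\|\vartheta\|\le C_\theta,\quad\mathrm{rank}(\Theta)\le q,
\end{equation}
where $C_\theta$ is a constant. Let $\wt\Lambda$ contain the $q$ leading left singular vectors of $\wt\Theta$.

\medskip\noindent\textsc{FNAR coefficients.}
The remaining steps use the $T_1:=T-T_0$ \emph{main periods} $T_0+1,\dots,T$. For an $N\times T_1$ matrix $V$, form the factor proxies $g_a:=V_a'\wt\Lambda_a$ and define the $N\times T_1$ matrix $R(V)$ by
\begin{equation}\label{eq:R}
\Pi_a(V):=g_c(g_b'g_c)^{-1}g_b',\qquad R_a(V):=V_a\{I-\Pi_a(V)\}.
\end{equation}
Thus each node in block $a$ is regressed on the proxy from block $b$, with the proxy from block $c$ as instrument. Let $L(x)$ be the $T_1\times T_1$ matrix with entry $(s,t)$ equal to $x^{t-s-1}$ if $t>s$ and to zero otherwise. With $\wh V(\vartheta):=Y-\vartheta\cdot\wh X$ and $1_k:=1\{k=r+1\}$, our moment function has components
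\begin{equation}\label{eq:Psi}
\Psi_k(\vartheta):=\ip{\wh Z^k}{R(\wh V(\vartheta))}+1_k\,\mathfrak n(\wh V(\vartheta),\vartheta_{r+1}),\qquad
\mathfrak n(V,x):=\frac{\|R(V)\|_F^2}{T_1-q}\tr\{L(x)\Pi_1(V)\}.
\end{equation}
The term $\mathfrak n$ removes the Nickell bias. Put $\wh X^k_\perp(\vartheta):=M_{\wt\Lambda}\wh X^k\{I-\Pi_1(\wh V(\vartheta))\}$, and let $\wh\Sigma(\vartheta)$ have entries $\ip{\wh X_\perp^k(\vartheta)}{\wh X_\perp^l(\vartheta)}/(NT_1)$. Starting from $\theta^{(0)}:=\wt\theta$, iterate
\begin{equation}\label{eq:iter}
\theta^{(n+1)}:=\theta^{(n)}+\wh\Sigma(\wt\theta)^{-1}\frac{\Psi(\theta^{(n)})}{NT_1}.
\end{equation}
The estimator $\wh\theta$ is the value reached after $\lceil\log(NT)\rceil$ steps. If an inverse or a square root above does not exist, we set $\wh\theta=0$.

\medskip\noindent\textsc{Standard errors.}
Let $\wh\sigma_i^2$ be the squared norm of row $i$ of $R(\wh V(\wh\theta))$, divided by $T_1-q$. Let $\wh x_{it}$ collect the $(i,t)$ entries of $\wh X_\perp^1(\wh\theta),\dots,\wh X_\perp^{r+2}(\wh\theta)$. We use
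\[
\wh\Omega:=\wh\Sigma(\wh\theta)^{-1}\wh D\,\wh\Sigma(\wh\theta)^{-1},\qquad
\wh D:=\frac1{NT_1}\sum_{i,t}\wh\sigma_i^2\,\wh x_{it}\wh x_{it}' .
\]

\section{Theory}\label{sec:theory}

\subsection{Assumptions}\label{sec:ass}

Let $U_a$ consist of the rows of $U$ in $\cK_a$, and let $\cF$ denote the whole process $\{\cF_t\}$.

\begin{assumption}[Common component of the layers]\label{as:U}\
\begin{enumerate}
\item $\max_k\|u_k\|\le C$, and $\lambda_{\min}(U_a'U_a)\ge m/C$ for $a=1,2,3$.
\item $U'U/m$ is diagonal, with decreasing entries that are at least $1/C$ apart.
\item $(N^2T)^{-1}\sum_{t=0}^{T-1}\cF_t\cF_t'=I_r+O_p(1/(N\sqrt T))$.
\end{enumerate}
\end{assumption}

Parts (ii) and (iii) are the normalization of BCM, so $\beta$ has the same meaning as in their paper. Part (i) says that each group carries all the factors. If, as in BCM, the $u_k$ form a fixed sequence and $U'U/m$ has a positive definite limit, it holds for large $m$ when the groups are intervals of length proportional to $m$. If $m$ and $U$ are fixed, it only says that each $U_a$ has rank $r$.

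\begin{assumption}[Idiosyncratic component of the layers]\label{as:E}
Let $e$ stack the entries of $\cE_0,\dots,\cE_{T-1}$, and let $e_{\cK}$ be the subvector for the layers in $\cK$. Almost surely:
\begin{enumerate}
\item $\E[e\mid\cF]=0$, $\|\E[ee'\mid\cF]\|\le C$, and $\Var(e'Ae\mid\cF)\le C\|A\|_F^2$ for every nonrandom matrix $A$.
\item $\|\E[e_{\cK_a^+}e_{\cK_b}'\mid\cF]\|\le\kappa$ for $a=1,2,3$, where $\kappa\le C$ is nonrandom and may depend on $m,N,T$.
\end{enumerate}
\end{assumption}

Part (i) allows heteroskedasticity and weak dependence across layers, links and time. It holds if $e$ is the image, under a matrix of bounded norm, of centered variables that have bounded fourth moments and are independent of each other and of $\cF$. It takes the place of Assumptions 2, 3, 5 and 10 of BCM. It is stronger than their moment bounds in being conditional on $\cF$ and uniform over linear and quadratic forms. Part (ii) only defines $\kappa$: by part (i), it always holds with $\kappa=C$.

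\begin{assumption}[FNAR errors]\label{as:nu}\
\begin{enumerate}
\item $\max_i\|\lambda_i\|\le C$ and $\lambda_{\min}(\Lambda'\Lambda)\ge N/C$.
\item $\E\|G_t\|^4\le C$, and $n^{-1}\sum_{t=1}^nG_tG_t'\pto I_q$ for $n=T_0$ and for $n=T$.
\item The $\epsilon_{it}$ are independent, with $\E\epsilon_{it}=0$, $\E\epsilon_{it}^2=\sigma_i^2\ge1/C$ and $\E\epsilon_{it}^4\le C$.
\item The processes $\{(\cF_t,\cE_t)\}$, $\{G_t\}$ and $\{\epsilon_t\}$ are mutually independent.
\end{enumerate}
\end{assumption}

The node factors may be autocorrelated. BCM take the $\epsilon_{it}$ to be uncorrelated and assume a central limit theorem for the score. We take them to be independent and prove that theorem. We also include $\cE_t$ in part (iv).

Let $A_t:=\rho I+N^{-1}\sum_j\beta_jF_{j,t-1}$, $\Phi_{t,0}:=I$, $\Phi_{t,h}:=A_t\cdots A_{t-h+1}$ and $f_t:=1+\|\cF_t\|_F/N$.

\begin{assumption}[Stability]\label{as:stab}
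We have $\|\theta\|\le C_\theta/2$. For some constant $\varrho\in(0,1)$, $|\rho|\le\varrho$ and $\E[f_t^4\|\Phi_{t,h}\|^4]\le C\varrho^{4h}$ for all $t$ and $h\ge0$. The data are the causal solution $y_t=\sum_{h\ge0}\Phi_{t,h}(\alpha\iota+\Lambda G_{t-h}+\epsilon_{t-h})$.
\end{assumption}

This is stability in fourth moments, where BCM use second moments. The moment bound holds, for instance, if the entries of $F_{j,t}$ are bounded and $|\rho|$ plus the largest absolute row sum of $A_t-\rho I$ is at most a constant $\varrho_0<1$. Indeed, the entries of $\Phi_{t,h}-\rho^hI$ are then bounded by $Ch\varrho_0^{h-1}/N$.

\begin{assumption}[Identification of the coefficients]\label{as:id}\
\begin{enumerate}
\item On the periods $1,\dots,T$, let $x_{it}$ collect the $(i,t)$ entries of $X_\perp^k:=M_\Lambda X^kM_G$, $k=1,\dots,r+2$. There are nonrandom positive definite matrices $\Sigma$ and $D$ such that
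\[
\frac1{NT}\sum_{i,t}x_{it}x_{it}'\pto\Sigma,\qquad \frac1{NT}\sum_{i,t}\sigma_i^2x_{it}x_{it}'\pto D .
\]
\item For every $\eta\in(0,1)$ there is $c_\eta>0$ such that w.p.a.1, on the pilot periods,
\[
\|d\cdot X+\Lambda G'-\Theta\|_F^2\ge c_\eta NT_0\quad\text{whenever }\eta\le\|d\|\le1/\eta\text{ and }\mathrm{rank}(\Theta)\le q .
\]
\end{enumerate}
\end{assumption}

The matrices $\Sigma$ and $D$ are $\Sigma_{WW}$ and $D_2$ in Assumption 11 of BCM, so
\[
\Omega:=\Sigma^{-1}D\,\Sigma^{-1}
\]
is the variance in their Theorem 5.3. Part (ii), which BCM do not state, says that the least squares criterion without noise has a well separated minimum. We use it only for consistency of the pilot estimator. Appendix \ref{app:lower} verifies all five assumptions in an explicit model.

\subsection{Asymptotic properties of the loadings and FNAR coefficients}

Let $B_a$ be the $r\times m$ matrix that equals $(U_a'U_a)^{-1}U_a'$ in the columns $\cK_a$ and is zero elsewhere.

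\begin{theorem}[Loadings]\label{th:U}
Let Assumptions \ref{as:U}--\ref{as:stab} hold, and let $\delta:=1/(N\sqrt T)+\kappa/m\to0$. There is a diagonal matrix $J$ with entries $\pm1$, depending only on the networks, such that
\[
m^{-1/2}\|\wh U-UJ\|+m^{1/2}\max_a\|\wh B_a-JB_a\|=O_p(\delta).
\]
\end{theorem}

The rate in Theorem 5.1 of BCM is $1/(N\sqrt T)+1/m$. Next comes our main result, in which $\bar J:=\diag(J,I_2)$ accounts for the unidentified signs of the network factors.

\begin{theorem}[CLT for FNAR coefficients]\label{th:main}
Let Assumptions \ref{as:U}--\ref{as:id} hold. Let $N,T\to\infty$ at arbitrary rates, with $m$ bounded or not, and let $\tau=\kappa\sqrt{NT}/m$.
\begin{enumerate}
\item If $\tau=O(1)$, then $\bar J\wh\theta-\theta=O_p(1/\sqrt{NT})$.
\item If $\tau\to0$, then
\[
\sqrt{NT}(\bar J\wh\theta-\theta)\dto\mathcal N(0,\Omega)\qquad\text{and}\qquad\bar J\wh\Omega\bar J\pto\Omega .
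\]
\end{enumerate}
\end{theorem}

Four cases illustrate the condition. First, if nothing is known about the dependence between layers, we take $\kappa=C$ and need only $\sqrt{NT}/m\to0$. Second, if the three sets $\cK_a^+$ are uncorrelated, then $\kappa=0$ and no rate condition remains. Layers in the same set may still be correlated. Third, suppose that layers $k$ and $l$ are uncorrelated for $|k-l|>d$. Taking the groups to be intervals separated by $d$ buffer layers, with each buffer attached to the group that follows it, again gives $\kappa=0$. This is feasible with $m=3r+2d$. Fourth, suppose that the norm of the covariance between layers $k$ and $l$ decays geometrically in $|k-l|$. Groups and buffers of length about $m/5$ then make $\kappa$ exponentially small in $m$, and $m\ge C\log(NT)$ suffices.

For fixed $m$ the individual entries of the network factors are not estimated consistently. Theorem \ref{th:main} shows that this has no first-order effect on the estimation of $\theta$.

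\subsection{Necessity of the rate condition}

\begin{theorem}[Lower bound]\label{th:lower}
Let $N,T\to\infty$. Take any sequence $m\ge3$, any groups with $|\cK_a|\ge m/C$, and any bounded sequence $\kappa\ge0$. There are two sequences of stationary, homoskedastic models $\mathbb P$ and $\mathbb P^*$ with $r=q=1$ that satisfy Assumptions \ref{as:U}--\ref{as:id} with this $\kappa$ and have the following properties. The total variation distance between the two laws of the data tends to zero, while the network coefficients $\beta$ and $\beta^*$ tend to $1/\sqrt2$ and satisfy, for large $N$,
\[
\sqrt{NT}(\beta-\beta^*)\ge\tfrac18\min\{\tau,N^{1/4}\}.
\]
Consequently, even if the network coefficient is required only up to sign:
\begin{enumerate}
\item if $\tau$ is unbounded, no estimator is $\sqrt{NT}$-consistent under both sequences;
\item if $\tau\not\to0$, no estimator has a centered normal limit at rate $\sqrt{NT}$ under both sequences.
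\end{enumerate}
\end{theorem}

Both parts of Theorem \ref{th:main} are therefore sharp. In particular, when $\kappa$ is a positive constant, the first condition in \eqref{eq:bcm} is necessary and the other three are not.

The two models differ by a small component that is common to all layers. One model counts it as part of the factor and the other as idiosyncratic, which changes the scale of the factor. The next result shows that much less is needed if the normalization is of no interest. Let $\wh M$ be the diagonal matrix of the $r$ largest eigenvalues of $\wh\Gamma$, let $\wh S$ contain the corresponding orthonormal eigenvectors, and put $\wh B:=\wh M^{-1/2}\wh S'$. Then $\wh B\cW_t$ is the PC estimator of BCM. Let $\wh\theta^{\rm PC}$ and $\wh\Omega^{\rm PC}$ be computed as in Section \ref{sec:est}, with $\wh B$ in place of each $\wh B_a$. Put $H:=\wh BU$ and $\bar H:=\diag(H',I_2)$.

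\begin{theorem}[CLT up to normalization]\label{th:pc}
Let Assumptions \ref{as:U}--\ref{as:id} hold. There is an $m_0$, depending only on the constants in Assumptions \ref{as:U} and \ref{as:E}, such that if $m\ge m_0$ and $T/(m^2N)\to0$, then $\max\{\|H\|,\|H^{-1}\|\}\le2$ w.p.a.1 and
\[
\sqrt{NT}(\bar H\wh\theta^{\rm PC}-\theta)\dto\mathcal N(0,\Omega),\qquad \bar H\wh\Omega^{\rm PC}\bar H'\pto\Omega .
\]
\end{theorem}

Confidence intervals for $\rho$ and $\alpha$ and the Wald test of $\beta=0$ do not involve $H$. In the regime $T/N\to0$ of BCM, they are thus valid with a bounded number of layers and with no condition on $\kappa$. For $\beta$ itself the matrix $H$ matters. In the model $\mathbb P$ of Appendix \ref{app:lower}, whose idiosyncratic layers are independent, and for fixed $m$, we have $\wh\Gamma\pto(2\iota\iota'+I)/4$ and $U\to\iota/\sqrt2$. Hence $H^2\pto2m/(2m+1)$: the PC factor has the wrong scale, whereas \eqref{eq:filters} has the right one.

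\section{Conclusions}\label{sec:concl}

We have shown that $\kappa\sqrt{NT}/m\to0$ is necessary and sufficient for a centered normal limit at rate $\sqrt{NT}$ in the FNAR, under Assumptions \ref{as:U}--\ref{as:id}. The relative size of $N$ and $T$ plays no role, and a fixed number of layers is enough when three groups of them have uncorrelated idiosyncratic components.

The results are asymptotic, and we have not studied finite-sample performance. Natural next steps are to select $r$, $q$ and the groups from the data when $m$ is small, and to allow for weak cross-sectional dependence in $\epsilon_t$.

\appendix

\section{Proofs of the main results}\label{app:main}

We use two published results. The first is the Davis--Kahan theorem \citep[Theorem 2]{yws}. If a fixed number of consecutive eigenvalues of a symmetric matrix are separated from the others by a gap $g$, a symmetric perturbation $\Delta$ moves their spectral projector by at most $C\|\Delta\|/g$. The second is the martingale central limit theorem \citep[Corollary 3.1 and the remarks after it]{hh}. If the conditional variances of a square integrable martingale difference array sum to $v+o_p(1)$ for a constant $v$, and the conditional Lindeberg condition holds, then the row sums converge in distribution to $\mathcal N(0,v)$. We also use repeatedly that $\E[|\xi|\mid\mathcal G]=O_p(1)$ implies $\xi=O_p(1)$, for any random variables $\xi$ and $\sigma$-fields $\mathcal G$.

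\subsection{Proof of Theorem \ref{th:U}}

Orders in this proof refer to the spectral norm. Let $\wh\Gamma^{\cE}:=(N^2T)^{-1}\sum_t\cE_t\cE_t'$, $\Gamma^{\cE}:=\E[\wh\Gamma^{\cE}\mid\cF]$ and $\Gamma^*:=UU'+\Gamma^{\cE}$. By Assumption \ref{as:E}(i) and $\E f_t^2\le C$, every entry of $\wh\Gamma^{\cE}-\Gamma^{\cE}$ and of $(N^2T)^{-1}\sum_t\cE_t\cF_t'$ has second moment at most $C/(N^2T)$. Together with $\|U\|\le C\sqrt m$ and Assumption \ref{as:U}(iii), this gives
\begin{equation}\label{eq:Gamma}
\|\wh\Gamma-\Gamma^*\|=O_p\big(m/(N\sqrt T)\big).
\end{equation}
The matrix $\Gamma^{\cE}$ is an average of principal submatrices of $\E[ee'\mid\cF]$. Hence $\|\Gamma^{\cE}\|\le C$, and its $(\cK_a^+,\cK_b)$ block has norm at most $\kappa$. The same block of $\wh\Gamma-UU'$ is therefore $O_p(m\delta)$. By symmetry, $\wh\Gamma_{aa'}=U_aU_{a'}'+O_p(m\delta)$ for all $a\ne a'$.

It follows that the $r$ leading singular values of $\wh\Gamma_{ab}$ exceed $m/C$ w.p.a.1, while $M_{U_a}\wh\Gamma_{ab}=O_p(m\delta)$. Thus $M_{U_a}\wh S_a=O_p(\delta)$. Put $H_a:=\wh S_a'U_a$. W.p.a.1 the singular values of $H_a/\sqrt m$ lie in $[1/C,C]$, and
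\[
H_a^{-1}\wh S_a'-(U_a'U_a)^{-1}U_a'=H_a^{-1}\wh S_a'M_{U_a}=O_p(\delta/\sqrt m).
\]
Since $\wh C_{aa'}=H_aH_{a'}'+O_p(m\delta)$, we have $\wh C_{13}\wh C_{23}^{-1}\wh C_{21}=H_1H_1'+O_p(m\delta)$. The matrix $O:=H_1^{-1}(H_1H_1')^{1/2}$ is orthogonal, and the square root is Lipschitz on compact sets of positive definite matrices. Hence $\wh H_a=H_aO+O_p(\sqrt m\,\delta)$, first for $a=1$ and then for $a=2,3$. Consequently
\[
\check B_a=O'B_a+O_p(\delta/\sqrt m),\qquad \check U=UO+O_p(\sqrt m\,\delta),
\]
where the second statement uses $B_bU=I_r$ and the bound on the $(\cK_a^+,\cK_b)$ blocks. The columns of $O\wh O$ are the ordered eigenvectors of $O\check U'\check UO'/m=U'U/m+O_p(\delta)$. By Assumption \ref{as:U}(ii) and the Davis--Kahan theorem, $O\wh O=J+O_p(\delta)$. Substituting in \eqref{eq:filters} completes the proof.\qed

\subsection{A general statement for the second step}\label{app:general}

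Theorems \ref{th:main} and \ref{th:pc} follow from one proposition. In this subsection and in Appendix \ref{app:aux}, the matrices $\wh B_a$ and $B_a$ and the number $\delta$ are arbitrary, subject to the following condition.

\medskip\noindent\textsc{Condition F.}
{\it The $r\times m$ matrices $\wh B_a$ are functions of the networks, the $B_a$ are functions of $\cF$, and
\[
B_aU=I_r,\qquad\|B_a\|\le C/\sqrt m,\qquad\|\wh B_a-B_a\|=O_p(\delta/\sqrt m),\qquad\delta\sqrt{NT}=O(1).
\]
If $\mathcal S_a$ is the set of nonzero columns of $B_a$, then $\|\E[e_{\mathcal S_a}e_{\mathcal S_b}'\mid\cF]\|\le\kappa_*$, where $\kappa_*T/m=o(\sqrt{NT})$. Both $\delta$ and $\kappa_*$ are nonrandom. The ball in \eqref{eq:pilot} may be replaced by a compact set that depends only on the networks and that w.p.a.1 contains $\theta$ and lies in $\{\|\vartheta\|\le2C_\theta\}$.}

\begin{proposition}\label{pr:general}
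Under Assumptions \ref{as:U}--\ref{as:id} and Condition F, $\wh\Omega\pto\Omega$ and
\[
\sqrt{NT}(\wh\theta-\theta)=\Sigma^{-1}\mathsf s+O_p(\delta\sqrt{NT})+o_p(1),\qquad\text{where }\mathsf s\dto\mathcal N(0,D).
\]
\end{proposition}

We first fix notation, which is also used in Appendix \ref{app:aux}. Unless stated otherwise, matrices refer to the main periods and their stochastic orders refer to the Frobenius norm. We write $P_{\cdot t}$ and $P_{i\cdot}$ for columns and rows, $L:=L(\rho)$ and $\bar\sigma^2:=N^{-1}\sum_i\sigma_i^2$. Define
\begin{gather*}
\cH:=\sigma(\cF,\{G_t\},\{\epsilon_t\},\cI_1,\cI_2,\cI_3),\qquad
\cC:=\sigma(\cF,\{\cE_t\},\{G_t\},\{\epsilon_t\}_{t\le T_0},\cI_1,\cI_2,\cI_3),
\end{gather*}
and $\cC_t:=\cC\vee\sigma(\epsilon_s:s\le t)$. The bounds on $e$ remain valid given $\cH$. The pilot estimator is $\cC$-measurable, and the main-period errors are independent of $\cC$. We call a matrix \emph{predictable} if its column $t$ is $\cC_{t-1}$-measurable for each $t$.

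Let $X^k+\phi^k$ and $Z^k:=X^k+\chi^k$ be the regressors and instruments computed with $B_a$ in place of $\wh B_a$. The matrices $X^k$, $\phi^k$ and $\chi^k$ are predictable. Put
\[
\zeta:=\theta\cdot\phi,\qquad\Xi:=\epsilon-\zeta,\qquad V^\circ:=\Lambda G'+\Xi,\qquad
\Psi_k^\circ:=\ip{Z^k}{R(V^\circ)}+1_k\,\mathfrak n(V^\circ,\rho).
\]
Let $\omega_a:=\wt\Lambda_a(\Lambda_a'\wt\Lambda_a)^{-1}$, so that $\Lambda_a'\omega_a=I_q$. Replacing $\wt\Lambda_a$ by $\omega_a$ does not change \eqref{eq:R}, and from now on $g_a=V_a'\omega_a$. Define the $N\times N$ matrix $Q$ by
\[
(QP)_a:=P_a-\Lambda_a\omega_b'P_b\quad\text{for every $P$ with $N$ rows}.
\]
Define $Q^0$ in the same way from $\omega_a^0:=\Lambda_a(\Lambda_a'\Lambda_a)^{-1}$.

\begin{proof}[Proof of Proposition \ref{pr:general}]
\emph{Step 1: the moment function at $\theta$.} By Lemma \ref{le:meas}(iv), $\wh V(\theta)-V^\circ$ and $\wh Z^k-Z^k$ are $O_p(\delta\sqrt{NT})$. Lemma \ref{le:lin} then gives $\Psi(\theta)=\Psi^\circ+O_p(\delta NT)$. With $\bar X^k$ as in Lemma \ref{le:X}, let
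\[
\Upsilon^k:=Q'(X^k-\bar X^kP_G),\qquad\mathsf s_k:=\ip{\Upsilon^k}{\epsilon}/\sqrt{NT}.
\]
By Lemma \ref{le:score},
\begin{equation}\label{eq:score}
\Psi(\theta)/\sqrt{NT}=\mathsf s+O_p(\delta\sqrt{NT})+o_p(1).
\end{equation}
The matrix $\Upsilon^k$ is predictable, and by Lemmas \ref{le:X}(ii) and \ref{le:pilot},
\begin{equation}\label{eq:Ups}
\Upsilon^k-X_\perp^k=(Q'X^k-M_\Lambda X^k)M_G+Q'\wt X^kP_G=o_p(\sqrt{NT}).
\end{equation}
Fix $d\in\mathbb R^{r+2}$ and let $\upsilon_{it}$ be the entries of $d\cdot\Upsilon/\sqrt{NT}$. Ordered first by $t$ and then by $i$, the terms of $d'\mathsf s=\sum\upsilon_{it}\epsilon_{it}$ are martingale differences. They are square integrable once multiplied by the indicator of the $\cC$-measurable event $\{\|Q\|\le C\}$, which holds w.p.a.1. By \eqref{eq:Ups} and Lemma \ref{le:X}(iii), $\sum\sigma_i^2\upsilon_{it}^2\pto d'Dd$. By \eqref{eq:cols} below and the fourth moment bounds, the largest column norm of $X^k_\perp$ is $O_p(N^{1/2}T^{1/4})$. With \eqref{eq:Ups} this gives $\max|\upsilon_{it}|=o_p(1)$. Hence $\sum\upsilon_{it}^4\E\epsilon_{it}^4=o_p(1)$, which implies the conditional Lindeberg condition. Thus $\mathsf s\dto\mathcal N(0,D)$.

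\emph{Step 2: the iteration.} By Lemmas \ref{le:X}--\ref{le:lin}, $\wh X_\perp^k(\vartheta)-X_\perp^k=o_p(\sqrt{NT})$ whenever $\vartheta-\theta=o_p(1)$. In particular $\wh\Sigma(\wt\theta)\pto\Sigma$. By \eqref{eq:score},
\[
z:=\wh\Sigma(\wt\theta)^{-1}\Psi(\theta)/(NT_1)=O_p(1/\sqrt{NT}).
\]
Choose a nonrandom $\varsigma\to0$ so slowly that $\|\wt\theta-\theta\|\le\varsigma$ and $\|z\|\le\varsigma/2$ w.p.a.1. By Lemma \ref{le:lin}, uniformly in $\|\vartheta-\theta\|\le\varsigma$,
\[
\Psi_k(\vartheta)-\Psi_k(\theta)=-\sum_l\ip{\wh Z^k}{Q\wh X^lM_G}(\vartheta_l-\theta_l)+o_p(NT)\|\vartheta-\theta\|.
\]
By Lemmas \ref{le:meas} and \ref{le:pilot}, the inner product equals $\ip{Q'X^k}{X^lM_G}+o_p(NT)=\ip{X^k_\perp}{X^l_\perp}+o_p(NT)$. Writing $d_n:=\theta^{(n)}-\theta$, we obtain a random $\gamma=o_p(1)$, not depending on $n$, such that
\[
\|d_{n+1}-z\|\le\gamma\|d_n\|\quad\text{whenever }\|d_n\|\le\varsigma .
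\]
W.p.a.1 we have $\gamma\le1/3$. By induction, all iterates then satisfy $\|d_n\|\le\varsigma$ and $\|d_n\|\le\gamma^n\varsigma+\frac32\|z\|$. So $\|d_n-z\|\le3^{-n}\varsigma+\frac32\gamma\|z\|$, which is $o_p(1/\sqrt{NT})$ for $n=\lceil\log(NT)\rceil$. With \eqref{eq:score}, this proves the expansion.

\emph{Step 3: the variance.} Step 2 gives $\wh\Sigma(\wh\theta)\pto\Sigma$ and $(NT_1)^{-1}\sum\sigma_i^2\wh x_{it}\wh x_{it}'\pto D$. It remains to show that
\begin{equation}\label{eq:var}
\sum_i|\wh\sigma_i^2-\sigma_i^2|\,\|\wh X_\perp^k(\wh\theta)_{i\cdot}\|^2=o_p(NT).
\end{equation}
We have $\wh V(\wh\theta)-V^\circ=O_p(1)$. By Lemmas \ref{le:lin} and \ref{le:noise}(i), $R(\wh V(\wh\theta))-R(V^\circ)=O_p(1)$, and $\Pi_a-P_G=O_p(N^{-1/2})$ at both arguments. By \eqref{eq:Reta} below, row $i\in\cI_a$ of $R(V^\circ)$ is $(\epsilon_{i\cdot}-\zeta_{i\cdot}-\lambda_i'\xi_b')(I-\Pi_a)$. By Lemmas \ref{le:meas}(iii) and \ref{le:noise}(i), row $i$ of $R(\wh V(\wh\theta))$ is therefore within $o_p(1)(\sqrt T+\|\epsilon_{i\cdot}\|)$ of $\epsilon_{i\cdot}M_G$, uniformly in $i$. It follows that $|\wh\sigma_i^2-\sigma_i^2|\le o_p(1)\pi_i$ uniformly in $i$, where
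\[
\pi_i:=1+\frac{\|\epsilon_{i\cdot}\|^2}T+\sqrt T\,\Big|\frac{\|\epsilon_{i\cdot}M_G\|^2}{T_1-q}-\sigma_i^2\Big| .
\]
By \eqref{eq:quad} below, $\E[\pi_i^2\mid\cC]\le C$. Next, $P_{\wt\Lambda}\epsilon=O_p(\sqrt T)$, because $P_{\wt\Lambda}$ is $\cC$-measurable and has rank $q$. Hence Lemmas \ref{le:X}(ii) and \ref{le:meas} give
\[
\wh X^k_\perp(\wh\theta)=M_{\wt\Lambda}\bar X^kM_G+1_k\,\epsilon LM_G+O_p(\sqrt T).
\]
For each of the three terms, the sum of the squared row norms weighted by $\pi_i$ is $O_p(NT)$. For the first term this holds because it is $\cC$-measurable. For the second, the sum is at most $CT\sum_i\pi_i^2$. For the third, use $\max_i\pi_i=O_p(\sqrt N)$. This proves \eqref{eq:var}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{app:equiv}

The procedure is equivariant. Suppose that every $\wh B_a$ is replaced by $H^{-1}\wh B_a$ for an invertible $H$, and the ball in \eqref{eq:pilot} by its image under $\bar H=\diag(H',I_2)$. The new residual matrix at $\bar H\vartheta$ equals the old one at $\vartheta$, while $\Psi$ and $\wh\Sigma$ become $(\bar H')^{-1}\Psi$ and $(\bar H')^{-1}\wh\Sigma\bar H^{-1}$. So $\wt\theta$ and all iterates are multiplied by $\bar H$, and $\wh\Omega$ becomes $\bar H\wh\Omega\bar H'$. If $H$ depends only on the networks and $\max\{\|H\|,\|H^{-1}\|\}\le2$ w.p.a.1, the image of the ball is allowed by Condition F.

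Take $H=J$. By Theorem \ref{th:U}, Condition F holds with $\kappa_*=\kappa$, since
\[
\delta\sqrt{NT}=N^{-1/2}+\tau,\qquad \kappa T/m=\tau\sqrt{T/N}=o(\sqrt{NT}).
\]
Both parts now follow from Proposition \ref{pr:general}.\qed

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

\emph{The models.} Let $\mathcal A:=\{1,\dots,\lfloor N/2\rfloor\}$, let $\mathcal B$ contain the other nodes, and put $s:=N/\sqrt{|\mathcal A||\mathcal B|}\to2$. Let $h_*:=\min\{\kappa/m,N^{-1/4}T^{-1/2}\}$. For $h\in\{0,h_*\}$ define a model as follows. All networks vanish outside $\mathcal A\times\mathcal B$. For $(i,j)\in\mathcal A\times\mathcal B$,
\[
(F_{1,t})_{ij}=\frac{s}{\sqrt{2-h}}\big(\psi_{it}+\sqrt{1-h}\,z_{ijt}\big),\qquad
\big((E_{k,t})_{ij}\big)_{k\le m}\sim\mathcal N(0,I_m+h\iota\iota').
\]
The $\psi_{it}$ are uniform on $\{-1,1\}$, and $z_{ijt}$, $G_t$ and $\epsilon_{it}$ are standard normal. All these variables and $m$-vectors are independent. Finally,
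\[
\beta=\sqrt{2-h}/s,\qquad U=\beta\iota,\qquad\rho=0,\qquad\alpha=1,\qquad\lambda_i=(-1)^i .
\]
Let $\mathbb P$ correspond to $h=0$ and $\mathbb P^*$ to $h=h_*$. The two coefficients differ by at least $h_*/(2\sqrt2s)$, and $\sqrt{NT}h_*=\min\{\tau,N^{1/4}\}$. This gives the stated separation.

\emph{The assumptions.} Given $\{\psi_{it}\}$, the variables $(\psi_{it}+\sqrt{1-h}z_{ijt})^2/(2-h)$ are independent, with mean one and bounded variance. This gives Assumption \ref{as:U}(iii), and parts (i) and (ii) are immediate. Assumption \ref{as:E} holds because $e$ is Gaussian and $hm\le\kappa$. Assumption \ref{as:nu} is clear. Assumption \ref{as:stab} holds with $C_\theta=3$, since $A_tA_{t-1}=0$.

To check Assumption \ref{as:id}, consider the periods $1,\dots,n$ with $n\in\{T_0,T\}$. For $j\in\mathcal B$ we have $y_{jt}=1+\lambda_jG_t+\epsilon_{jt}$. So $\beta X^1_{it}$ differs from $1\{i\in\mathcal A\}\psi_{i,t-1}/2$ by a term with second moment at most $C/N$. Let $\mathsf N_1,\mathsf N_2,\mathsf N_3$ have entries $1\{i\in\mathcal A\}\psi_{i,t-1}$, $\epsilon_{i,t-1}$ and $1\{i\in\mathcal A\}\psi_{i,t-2}$, and let $G_-$ have entries $G_{t-1}$. Uniformly in bounded $d$,
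\[
d\cdot X=(d_2+d_3)\iota\iota'+d_2\Lambda G_-'+\mathsf N(d)+o_p(\sqrt{Nn}),\qquad
\mathsf N(d):=\frac{d_1}{\sqrt2}\mathsf N_1+d_2\Big(\mathsf N_2+\frac{\mathsf N_3}2\Big).
\]
The law of large numbers gives $\|\mathsf N(d)\|_F^2/(Nn)\pto p(d):=d_1^2/4+9d_2^2/8$. By Lemma \ref{le:X}(iv), $\|\mathsf N(d)\|=o_p(\sqrt{Nn})$. So the inner product of $\mathsf N(d)$ with any matrix of bounded rank and norm $O_p(\sqrt{Nn})$ is $o_p(Nn)$. After normalization, $(\iota,\Lambda)$ and $(\iota,G,G_-)$ are asymptotically orthonormal systems. Hence part (i) holds with $D=\Sigma$ and $d'\Sigma d=p(d)+(d_2+d_3)^2$. Moreover, the two singular values of $\{(d_2+d_3)\iota\iota'+\Lambda(G+d_2G_-)'\}/\sqrt{Nn}$ tend to $|d_2+d_3|$ and $(1+d_2^2)^{1/2}$. Therefore, uniformly in bounded $d$,
\[
\min_{\mathrm{rank}(\Theta)\le1}\frac{\|d\cdot X+\Lambda G'-\Theta\|_F^2}{Nn}\ge p(d)+\min\{(d_2+d_3)^2,1\}+o_p(1),
\]
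which gives part (ii).

\emph{Total variation.} Let $\mathcal D$ collect $\psi_{it}$, $G_t$, $\cW_t$ and $y_{jt}$ for $i\in\mathcal A$, $j\in\mathcal B$ and $-1\le t\le T$. Given $\{\psi_{it}\}$, the vectors $((W_{k,t})_{ij})_{k\le m}$ are independent $\mathcal N(\psi_{it}\iota,I+\iota\iota')$. So the law of $\mathcal D$ does not depend on $h$. Put $\mu_{ijt}:=(m+1)^{-1}\sum_k\{(W_{k,t})_{ij}-\psi_{it}\}$. These are centered variables with variance below one, independent of each other and of $\{y_{jt}:j\in\mathcal B\}$. Given $\mathcal D$, the variables $\sqrt{1-h}z_{ijt}$ are independent and normal, with mean $(1-h)\mu_{ijt}$ and variance
\[
v_h:=1-h-(1-h)^2\frac m{m+1},\qquad|v_h-v_0|\le h .
\]
Hence, given $\mathcal D$, the remaining observations $y_{it}$, $i\in\mathcal A$, $0\le t\le T$, are independent and normal with variance at least one. Between the two models, their means and variances differ in absolute value by at most
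\[
\frac{h_*}N\Big|\sum_{j\in\mathcal B}\mu_{ij,t-1}y_{j,t-1}\Big|\qquad\text{and}\qquad\frac{h_*}{N^2}\sum_{j\in\mathcal B}y_{j,t-1}^2 .
\]
Both quantities have second moment at most $Ch_*^2/N$. The Kullback--Leibler divergence between two normal laws with variances at least one is at most half the sum of the squared differences of their means and of their variances. The divergence between the two laws of the data is thus at most $CTh_*^2\le CN^{-1/2}$. By Pinsker's inequality, the total variation distance tends to zero.

\emph{Conclusion.} Both coefficients tend to $1/\sqrt2$. So if an estimator $\check\beta$ is consistent up to sign, the correctly signed version equals $|\check\beta|$ w.p.a.1. The variable $\sqrt{NT}(|\check\beta|-\beta)$ has asymptotically the same law under both models. It differs from $\sqrt{NT}(|\check\beta|-\beta^*)$ by the nonrandom shift $\sqrt{NT}(\beta-\beta^*)$. If the first variable is tight under $\mathbb P$ and the second under $\mathbb P^*$, the shift is bounded, and so is $\tau$. If both have centered normal limits, the shift tends to zero, and so does $\tau$.\qed

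\subsection{Proof of Theorem \ref{th:pc}}

Recall that $\Gamma^*=UU'+\Gamma^{\cE}$, where $\lambda_{\min}(U'U)\ge m/C$ and $\Gamma^{\cE}$ is positive semidefinite with norm at most $C$. Let $P^*$ project on the $r$ leading eigenvectors of $\Gamma^*$. Both the gap after the $r$-th eigenvalue of $\Gamma^*$ and $\lambda_{\min}(U'P^*U)$ are at least $m/C-C$, which exceeds $m/(2C)$ if $m_0$ is large. Thus $B:=(U'P^*U)^{-1}U'P^*$ is a function of $\cF$ with $BU=I_r$ and $\|B\|\le C/\sqrt m$.

The bound \eqref{eq:Gamma} does not involve $\kappa$. It shows that
\[
HH'-I_r=\wh M^{-1/2}\wh S'(UU'-\wh\Gamma)\wh S\wh M^{-1/2}
\]
has norm at most $C/m+o_p(1)$, and hence at most $1/2$ w.p.a.1 if $m_0$ is large. By \eqref{eq:Gamma} and the Davis--Kahan theorem, $\wh P:=\wh S\wh S'$ satisfies $\|\wh P-P^*\|=O_p(\delta)$ with $\delta:=1/(N\sqrt T)$. Therefore
\[
H^{-1}\wh B=(U'\wh PU)^{-1}U'\wh P=B+O_p(\delta/\sqrt m).
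\]
Condition F now holds for $\wh B_a=H^{-1}\wh B$, $B_a=B$ and $\kappa_*=C$, because $T/(m^2N)\to0$ means $T/m=o(\sqrt{NT})$. The theorem follows from Proposition \ref{pr:general} and the equivariance shown in Appendix \ref{app:equiv}.\qed

\section{Auxiliary lemmata}\label{app:aux}

Assumptions \ref{as:U}--\ref{as:id} and Condition F hold throughout, and the notation is that of Appendix \ref{app:general}. We need two elementary inequalities. For a $\cC$-measurable matrix $A$, independence and bounded fourth moments give
\begin{equation}\label{eq:quad}
\E[\epsilon_{i\cdot}A\epsilon_{i\cdot}'\mid\cC]=\sigma_i^2\tr A,\qquad\Var(\epsilon_{i\cdot}A\epsilon_{i\cdot}'\mid\cC)\le C\|A\|_F^2 .
\end{equation}
Next, let $v$ be a $\cC$-measurable matrix with $|\cI_a|$ rows. Let each column $P_{\cdot t}$ of $P$ be measurable with respect to $\cC_{t-1}\vee\sigma(\epsilon_{it}:i\notin\cI_a)$. Then $P\epsilon_a'v$ is a sum over $t$ of martingale differences, so
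\begin{equation}\label{eq:mart}
\E[\|P\epsilon_a'v\|_F^2\mid\cC]\le C\|v\|_F^2\,\E[\|P\|_F^2\mid\cC].
\end{equation}

\begin{lemma}\label{le:X}\
\begin{enumerate}
\item $\E\|X^k_{\cdot t}\|^4\le CN^2$ for all $k$ and $t$.
\item $X^k=\bar X^k+\wt X^k$, where $\bar X^k$ is $\cC$-measurable and $\wt X^k=1_k\,\epsilon L+\Delta^k$. The matrices $\Delta^k$ and $\Delta^kG$ are $O_p(\sqrt T)$, while $\bar X^k$, $\wt X^k$ and $\wt X^kG$ are $O_p(\sqrt{NT})$.
\item On the main periods, $G'G/T\pto I_q$ and the limits in Assumption \ref{as:id}(i) hold. Moreover, uniformly in $t$,
\begin{equation}\label{eq:cols}
\|(X^kM_G)_{\cdot t}\|\le\|X^k_{\cdot t}\|+O_p(\sqrt N)\|G_t\| .
\end{equation}
\item An $N\times n$ matrix $P$ with independent centered entries and bounded fourth moments satisfies $\|P\|=o_p(\sqrt{Nn})$ as $N,n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), note that $\|X^k_{\cdot t}\|\le f_{t-1}\|y_{t-1}\|$ for $k\le r+1$. By Minkowski's inequality and Assumptions \ref{as:nu} and \ref{as:stab}, the $L^4$ norm of the right side is at most $\sum_hC\varrho^h\sqrt N$.

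For (ii), let $\wt y_t:=\sum_{h=0}^{t-T_0-1}\Phi_{t,h}\epsilon_{t-h}$, so that $\wt y_{T_0}=0$ and $y_t-\wt y_t$ is $\cC$-measurable. For $k\le r+1$, define $\wt X^k$ as $X^k$ with $\wt y$ in place of $y$, and put $\wt X^{r+2}:=0$. The recursion $\wt y_t=\rho\wt y_{t-1}+\sum_j\beta_j\wt X^j_{\cdot t}+\epsilon_t$ gives
\[
\wt X^{r+1}=\epsilon L+\sum_{j\le r}\beta_j\wt X^jL .
\]
For $j\le r$ we have $\wt X^j_{\cdot t}=\sum_hN^{-1}F_{j,t-1}\Phi_{t-1,h}\epsilon_{t-1-h}$. The term with index $h$ has second moment at most $C\varrho^{2h}$, because $\|N^{-1}F_{j,t}\Phi_{t,h}\|_F\le f_t\|\Phi_{t,h}\|$. Hence $\E\|\wt X^j\|_F^2\le CT$. For fixed $h$ these terms are orthogonal across $t$ and independent of $G$. Summing first over $t$ and then applying Minkowski's inequality over $h$, we get $\E\|\wt X^jv\|_F^2\le C\E\|v\|_F^2\le CT$ for $v=G$ and $v=LG$. Since $\|L\|\le C$, the bounds on $\Delta^k$ follow. The others follow from (i) and from $\epsilon LG=O_p(\sqrt{NT})$.

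For (iii), the pilot columns of $X^k$ and the pilot rows of $G$ are $O_p(\sqrt{NT_0})$ and $O_p(\sqrt{T_0})$. Setting them to zero changes the full-sample matrix $M_\Lambda X^kM_G$ by $o_p(\sqrt{NT})$, and produces the main-period matrix padded with zeros. The bound \eqref{eq:cols} holds because $X^kG(G'G)^{-1}=O_p(\sqrt N)$.

For (iv), $\E\|P\|^4\le\E\|PP'\|_F^2\le C(Nn^2+N^2n)$.
\end{proof}

\begin{lemma}\label{le:meas}
Let $\varphi$ be any of $\phi^k$, $\chi^k$ and $\zeta$, and put $w_t:=\|y_{t-1}\|/\sqrt N$.
\begin{enumerate}
\item For $\cH$-measurable matrices $P$ of conformable size,
\[
\E[\ip P\varphi^2\mid\cH]\le\frac CN\sum_tw_t^2\|P_{\cdot t}\|^2,\qquad
\E[\|\varphi P'\|_F^2\mid\cH]\le C\sum_tw_t^2\|P_{\cdot t}\|^2 .
\]
In particular, $\E\|\varphi\|_F^2\le CT$ and $\varphi G=O_p(\sqrt T)$. Also, $\varphi X^{l\prime}$ and $\varphi M_GX^{l\prime}$ are $O_p(\sqrt{NT})$ for every $l$.
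\item $\|\zeta_a\zeta_b'\|$ and $\|\chi^k_a\zeta_b'\|$ are $O_p(\sqrt T)$ for each $a$, and $\ip{\chi^k}\zeta=o_p(\sqrt{NT})$.
\item $\max_i\|\zeta_{i\cdot}\|=o_p(\sqrt T)$.
\item $\wh X^k-X^k-\phi^k$ and $\wh Z^k-Z^k$ are $O_p(\delta\sqrt{NT})$. On the pilot periods, $\wh X^k-X^k=o_p(\sqrt{NT_0})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $B_aU=I_r$, each entry $\varphi_{it}$ is a combination of the variables $N^{-1}(E_{k,t-1}y_{t-1})_i$, $k\le m$, with a coefficient vector of norm at most $C/\sqrt m$. So $\varphi_{it}=\ell_{it}'e$, where the vectors $\ell_{it}$ are $\cH$-measurable, have disjoint supports for distinct pairs $(i,t)$, and satisfy
\begin{equation}\label{eq:ell}
\|\ell_{it}\|^2\le Cw_t^2/(mN).
\end{equation}
The first bound in (i) now follows from $\|\E[ee'\mid\cH]\|\le C$. The second follows by applying the first to each entry of $\varphi P'$. For the special cases take $P=I$, $G'$, $X^l$ and $X^lM_G$, and use $\E w_t^4\le C$, Lemma \ref{le:X}(i), \eqref{eq:cols} and the Cauchy--Schwarz inequality.

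For (ii), note that $\zeta_a$, $\zeta_b$ and $\chi_a^k$ are built from $B_a$, $B_b$ and $B_c$, respectively. Let $P$ and $P^*$ be two of these three matrices, with coefficient vectors $\ell_{it}$ and $\ell^*_{jt}$. Entry $(i,j)$ of $PP^{*\prime}$ is a quadratic form in $e$ with matrix $\sum_t\ell_{it}\ell_{jt}^{*\prime}$. By disjointness and \eqref{eq:ell}, this matrix has squared Frobenius norm at most $CN^{-2}\sum_tw_t^4$. Summing the conditional variances over $(i,j)$ gives $PP^{*\prime}-\E[PP^{*\prime}\mid\cH]=O_p(\sqrt T)$. For unit vectors $x$ and $z$, Condition F gives
\[
|x'\E[PP^{*\prime}\mid\cH]z|\le\kappa_*\sum_t\Big\|\sum_ix_i\ell_{it}\Big\|\,\Big\|\sum_jz_j\ell^*_{jt}\Big\|\le\frac{C\kappa_*}{mN}\sum_tw_t^2=o_p(\sqrt{T/N}).
\]
This proves the two spectral norm bounds. It also shows that $\tr(\chi_a^k\zeta_a')$ has conditional mean $o_p(\sqrt{NT})$. Its conditional variance is at most $C\|\sum_{i,t}\ell_{it}\ell_{it}^{*\prime}\|_F^2\le CN^{-1}\sum_tw_t^4$, which completes (ii).

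For (iii), the quadratic form $\|\zeta_{i\cdot}\|^2$ has conditional mean and standard deviation at most $CN^{-1}\sum_tw_t^2$. Hence $\sum_i\|\zeta_{i\cdot}\|^4=O_p(T^2/N)$.

For (iv), on any stretch of $n$ periods both differences have norm at most
\[
\max_a\|\wh B_a-B_a\|\Big(\sum_{k\le m}\sum_t\|N^{-1}W_{k,t-1}y_{t-1}\|^2\Big)^{1/2}.
\]
Each summand has expectation at most $CN$, so the bound is $O_p(\delta\sqrt{Nn})$. On the pilot periods, the argument for (i) also gives $\phi^k=O_p(\sqrt{T_0})$.
\end{proof}

\begin{lemma}\label{le:pilot}
We have $\wt\theta-\theta=o_p(1)$ and $\|M_{\wt\Lambda}-M_\Lambda\|=o_p(1)$. W.p.a.1, $\|\omega_a\|\le C/\sqrt N$ and $\|Q\|+\|Q^0\|\le C$. Moreover, $Q-Q^0=o_p(1)$ and $Q'X^k-M_\Lambda X^k=o_p(\sqrt{NT})$.
\end{lemma}

\begin{proof}
Consider first the pilot periods, and let $\Delta:=(\theta-\wt\theta)\cdot X+\Lambda G'-\wt\Theta$. Comparing the minimum in \eqref{eq:pilot} with the value at $(\theta,\Lambda G')$ and using Lemma \ref{le:meas}(iv), we get
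\[
\|\Delta+\epsilon\|_F\le\|\epsilon\|_F+o_p(\sqrt{NT_0}).
\]
So $\Delta$ and $\Lambda G'-\wt\Theta$ are $O_p(\sqrt{NT_0})$, and $\|\Delta\|_F^2\le2|\ip\Delta\epsilon|+o_p(NT_0)$. The martingale $\ip{X^k}\epsilon$ is $O_p(\sqrt{NT_0})$. By Lemma \ref{le:X}(iv),
\[
|\ip{\Lambda G'-\wt\Theta}\epsilon|\le\sqrt{2q}\,\|\Lambda G'-\wt\Theta\|_F\|\epsilon\|=o_p(NT_0).
\]
Hence $\Delta=o_p(\sqrt{NT_0})$. Assumption \ref{as:id}(ii) gives $\wt\theta-\theta=o_p(1)$, and then $\Lambda G'-\wt\Theta=o_p(\sqrt{NT_0})$. Since $M_{\wt\Lambda}\wt\Theta=0$, it follows that $M_{\wt\Lambda}\Lambda=o_p(\sqrt N)$. Both column spaces have dimension $q$, so $\|M_{\wt\Lambda}-M_\Lambda\|=o_p(1)$.

For any matrix $P$ that has $N$ rows and is independent of the node blocks,
\begin{equation}\label{eq:split}
\E[\|\Lambda_a'P_a-\Lambda'P/3\|_F^2\mid P]\le C\|P\|_F^2 .
\end{equation}
Taking $P=\Lambda$ gives $\Lambda_a'\Lambda_a=\Lambda'\Lambda/3+O_p(\sqrt N)$. The matrix $\omega_a$ depends only on the column space of $\wt\Lambda$, so w.p.a.1 we may compute it from $P_{\wt\Lambda}\Lambda=\Lambda+o_p(\sqrt N)$. Therefore both $\omega_a$ and $\omega_a^0$ equal $3\Lambda_a(\Lambda'\Lambda)^{-1}+o_p(N^{-1/2})$. The claims on $\omega_a$, $Q$ and $Q^0$ follow. Finally, on the main periods, \eqref{eq:split} with $P=X^k$ gives
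\[
(Q'X^k)_b=X^k_b-\omega_b\Lambda_a'X^k_a=X_b^k-\Lambda_b(\Lambda'\Lambda)^{-1}\Lambda'X^k+o_p(\sqrt{NT}).\qedhere
\]
\end{proof}

\begin{lemma}\label{le:lin}
Let $\varsigma\to0$ be nonrandom, and let $\mathcal V$ be the convex hull of $V^\circ$ and $\{\wh V(\vartheta):\|\vartheta-\theta\|\le\varsigma\}$. Uniformly in $V,V^*\in\mathcal V$ and $|x|,|x^*|\le(1+\varrho)/2$, with $\Delta:=V-V^*$,
\begin{gather*}
\Pi_a(V)-P_G=o_p(1),\qquad\|\Pi_a(V)-\Pi_a(V^*)\|_F\le O_p(1)\|\Delta\|_F/\sqrt{NT},\\
\|R(V)-R(V^*)-Q\Delta M_G\|_F\le o_p(1)\|\Delta\|_F,\\
|\mathfrak n(V,x)-\mathfrak n(V^*,x^*)|\le O_p(N)\big(\|\Delta\|_F/\sqrt{NT}+|x-x^*|\big).
\end{gather*}
\end{lemma}

\begin{proof}
By Lemmas \ref{le:X} and \ref{le:meas}, $\|V\|_F=O_p(\sqrt{NT})$ and $\|V-\Lambda G'\|=o_p(\sqrt{NT})$ uniformly on $\mathcal V$. Hence $g_a-G=(V-\Lambda G')_a'\omega_a=o_p(\sqrt T)$. So $K:=(g_b'g_c)^{-1}$ exists w.p.a.1, $TK\pto I_q$ and $\Pi_a-P_G=o_p(1)$, all uniformly. The derivatives in the direction $\Delta$ are $\dot g_a=\Delta_a'\omega_a$ and
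\[
\dot\Pi_a=(I-\Pi_a)\dot g_cKg_b'+g_cK\dot g_b'(I-\Pi_a),\qquad\dot R_a=\Delta_a(I-\Pi_a)-V_a\dot\Pi_a .
\]
Thus $\|\dot\Pi_a\|_F\le O_p(1)\|\Delta\|_F/\sqrt{NT}$. Replace $V_a$, $g_b$, $g_c$, $K$ and $\Pi_a$ in $\dot R_a$ by their values at $V=\Lambda G'$. This changes $\dot R_a$ by $o_p(1)\|\Delta\|_F$ and yields
\[
\Delta_aM_G-\Lambda_a\omega_b'\Delta_bM_G=(Q\Delta M_G)_a .
\]
Integrating along the segment from $V^*$ to $V$ proves the claims on $\Pi_a$ and $R$. The claim on $\mathfrak n$ follows from them, because $\|R(V)\|_F=O_p(\sqrt{NT})$, $\Pi_1$ has rank $q$, and $x\mapsto L(x)$ is bounded and Lipschitz in spectral norm on the stated range.
\end{proof}

From now on, $g_a$, $\Pi_a$ and $R$ are evaluated at $V^\circ$. Put $\xi_a:=\Xi_a'\omega_a$ and $\eta:=Q\Xi$, so that $g_a=G+\xi_a$ and $\eta_a=\Xi_a-\Lambda_a\xi_b'$. Then $V_a^\circ=\Lambda_ag_b'+\eta_a$ and $g_b'(I-\Pi_a)=0$. This gives the exact identity
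\begin{equation}\label{eq:Reta}
R_a=\eta_a(I-\Pi_a).
\end{equation}

\begin{lemma}\label{le:noise}
Let $v$ be any $\cC$-measurable matrix with $|\cI_a|$ rows.
\begin{enumerate}
\item $\xi_a$ and $g_b'g_c-G'G$ are $O_p(\sqrt{T/N})$, and $\Pi_a-P_G=O_p(N^{-1/2})$.
\item $v'\eta_aG=O_p(\sqrt T)\|v\|_F$ and $v'\eta_a\xi_c=O_p(\sqrt{T/N})\|v\|_F$.
\item $Z_a^kg_b-X_a^kG=O_p(\sqrt T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By independence and Lemma \ref{le:meas}(i), $\E[\|v'\Xi_a\|_F^2\mid\cC]=O_p(T)\|v\|_F^2$. By \eqref{eq:mart} with $P=G'$ and by $\zeta G=O_p(\sqrt T)$, we have $v'\Xi_aG=O_p(\sqrt T)\|v\|_F$. Taking $v=\omega_a$ shows that $\xi_a$ and $\xi_a'G$ are $O_p(\sqrt{T/N})$. For $a'\ne a$, write
\[
v'\Xi_a\xi_{a'}=(v'\Xi_a)\epsilon_{a'}'\omega_{a'}-\{(\omega_{a'}'\zeta_{a'})\epsilon_a'v\}'+v'\zeta_a\zeta_{a'}'\omega_{a'} .
\]
Apply \eqref{eq:mart} to the first two terms, with $P=v'\Xi_a$ and $P=\omega_{a'}'\zeta_{a'}$, and apply Lemma \ref{le:meas}(ii) to the third. This gives
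\[
v'\Xi_a\xi_{a'}=O_p(\sqrt{T/N})\|v\|_F,\qquad\text{and in particular}\qquad\xi_b'\xi_c=O_p(\sqrt T/N).
\]
Part (i) follows on expanding $g_b=G+\xi_b$ and $g_c=G+\xi_c$. Part (ii) follows from $\eta_a=\Xi_a-\Lambda_a\xi_b'$ and $\|\Lambda_a\|\le C\sqrt N$. For (iii), write
\[
Z^k_ag_b-X_a^kG=\chi_a^kG+Z_a^k\epsilon_b'\omega_b-X_a^k\zeta_b'\omega_b-\chi_a^k\zeta_b'\omega_b .
\]
The second term is $O_p(\sqrt T)$ by \eqref{eq:mart}, and so are the others by Lemma \ref{le:meas}(i) and (ii).
\end{proof}

\begin{lemma}\label{le:score}
$\Psi_k^\circ=\ip{Q'(X^k-\bar X^kP_G)}{\epsilon}+o_p(\sqrt{NT})$ for $k=1,\dots,r+2$.
\end{lemma}

\begin{proof}
We drop the superscript $k$. Note that $\sqrt N+\sqrt T=o(\sqrt{NT})$ however $N$ and $T$ diverge.

\emph{Step 1: the factor proxies.} By \eqref{eq:Reta},
\[
\ip{Z_a}{R_a}=\ip{Z_a}{\eta_a}-\tr\{(g_b'g_c)^{-1}(Z_ag_b)'\eta_ag_c\}.
\]
Lemma \ref{le:noise}(ii) with $v=I$ gives $\eta_aG=O_p(\sqrt{NT})$ and $\eta_a\xi_c=O_p(\sqrt T)$. We also apply it with $v=\bar X_aG=O_p(T\sqrt N)$. Together with Lemmas \ref{le:noise}(iii) and \ref{le:X}(ii), this yields
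\begin{align*}
(Z_ag_b)'\eta_ag_c-(X_aG)'\eta_aG
&=(Z_ag_b-X_aG)'\eta_ag_c+(\bar X_aG)'\eta_a\xi_c+(\wt X_aG)'\eta_a\xi_c\\
&=O_p(T\sqrt N)+O_p(T\sqrt T)+O_p(T\sqrt N).
\end{align*}
Moreover, $(X_aG)'\eta_aG=O_p(NT^{3/2})$, and $(g_b'g_c)^{-1}-(G'G)^{-1}=O_p(N^{-1/2}T^{-3/2})$ by Lemma \ref{le:noise}(i). So the trace equals $\ip{X_a}{\eta_aP_G}+O_p(\sqrt N+\sqrt T)$. Summing over $a$ gives
\begin{equation}\label{eq:step1}
\ip ZR=\ip X{Q\epsilon M_G}-\ip X{Q\zeta M_G}+\ip\chi\eta+O_p(\sqrt N+\sqrt T).
\end{equation}

\emph{Step 2: the idiosyncratic networks.} We have
\[
\ip\chi\eta=\ip{Q'\chi}\epsilon-\ip\chi\zeta+\sum_a\tr(\Lambda_a'\chi_a\zeta_b'\omega_b).
\]
The first term is $O_p(\sqrt T)$, because $Q'\chi$ is predictable and $\E\|\chi\|_F^2\le CT$. By Lemma \ref{le:meas}(ii), the second is $o_p(\sqrt{NT})$ and the third is $O_p(\sqrt T)$. The matrix $Q$ depends on $e$ through the pilot estimator, but $Q^0$ is $\cH$-measurable. Hence Lemma \ref{le:meas}(i), \eqref{eq:cols} and Lemma \ref{le:pilot} give
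\[
|\ip X{Q\zeta M_G}|\le|\ip{Q^{0\prime}XM_G}\zeta|+\|Q-Q^0\|_F\|\zeta M_GX'\|_F=O_p(\sqrt T)+o_p(\sqrt{NT}).
\]
Thus only the first term on the right of \eqref{eq:step1} matters.

\emph{Step 3: the Nickell bias.} Since $XM_G=X-\bar XP_G-\wt XP_G$,
\[
\ip X{Q\epsilon M_G}=\ip{Q'(X-\bar XP_G)}\epsilon-\tr\{(G'G)^{-1}(\wt XG)'Q\epsilon G\}.
\]
By Lemma \ref{le:X}(ii), $\wt XG=1_k\,\epsilon LG+O_p(\sqrt T)$. By \eqref{eq:mart}, $Q\epsilon G=\epsilon G+O_p(\sqrt T)$. Both $\epsilon LG$ and $\epsilon G$ are $O_p(\sqrt{NT})$. The trace is therefore
\[
1_k\sum_i\epsilon_{i\cdot}LP_G\epsilon_{i\cdot}'+O_p(\sqrt N)=1_k\,N\bar\sigma^2\tr(LP_G)+O_p(\sqrt N).
\]
The last equality uses \eqref{eq:quad}, $\|LP_G\|_F\le C$ and the independence of the rows of $\epsilon$.

\emph{Step 4: the correction.} By \eqref{eq:Reta} and Lemmas \ref{le:meas}(i) and \ref{le:noise}(i),
\[
R_a-\epsilon_aM_G=-(\zeta_a+\Lambda_a\xi_b')(I-\Pi_a)-\epsilon_a(\Pi_a-P_G)=O_p(\sqrt T).
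\]
Using \eqref{eq:quad} again, we get
\[
\|R\|_F^2=\|\epsilon M_G\|_F^2+O_p(T\sqrt N)=(T_1-q)N\bar\sigma^2+O_p(T\sqrt N).
\]
Since $\Pi_1-P_G$ has rank at most $2q$, we also have $\tr(L\Pi_1)=\tr(LP_G)+O_p(N^{-1/2})$. Hence
\[
\mathfrak n(V^\circ,\rho)=N\bar\sigma^2\tr(LP_G)+O_p(\sqrt N).
\]
This cancels the bias found in Step 3 and completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Anatolyev and Mikusheva(2022)]{am}
Anatolyev, S. and A. Mikusheva (2022). Factor models with many assets: strong factors, weak factors, and the two-pass procedure. \emph{Journal of Econometrics} 229, 103--126.

\bibitem[Anderson and Rubin(1956)]{ar}
Anderson, T. W. and H. Rubin (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability} 5, 111--150.

\bibitem[arXiv:2612.21985(2026)]{fixedN}
arXiv:2612.21985 (2026). Interactive effects with a fixed number of units: identification and estimation. Preprint.

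\bibitem[Bai(2009)]{bai}
Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.

\bibitem[Bai and Chen(2026)]{baichen}
Bai, J. and J. C. Chen (2026). Fixed-$T$ dynamic spatial panel model with common shocks. arXiv:2608.22499.

\bibitem[Bai and Ng(2006)]{baing}
Bai, J. and S. Ng (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74, 1133--1150.

\bibitem[Barigozzi, Cavaliere and Moramarco(2025)]{bcm}
Barigozzi, M., G. Cavaliere and G. Moramarco (2025). Factor network autoregressions. \emph{Journal of Business \& Economic Statistics}. arXiv:2208.02925.

\bibitem[Chen, Fan and Zhu(2023)]{cfz}
Chen, E. Y., J. Fan and X. Zhu (2023). Community network auto-regression for high-dimensional time series. \emph{Journal of Econometrics} 235, 1239--1256.

\bibitem[Chen, Ma and Yu(2026)]{cmy}
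Chen, B., Y. Ma and Q. Yu (2026). Semiparametric inference in panel data with interactive and high-dimensional confounding. arXiv:2611.14385.

\bibitem[De Vos and Everaert(2021)]{dve}
De Vos, I. and G. Everaert (2021). Bias-corrected common correlated effects pooled estimation in dynamic panels. \emph{Journal of Business \& Economic Statistics} 39, 294--306.

\bibitem[Gon\c{c}alves and Perron(2014)]{gp}
Gon\c{c}alves, S. and B. Perron (2014). Bootstrapping factor-augmented regression models. \emph{Journal of Econometrics} 182, 156--173.

\bibitem[Hall and Heyde(1980)]{hh}
Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Hayes and Levin(2026)]{hl}
Hayes, A. and K. Levin (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

\bibitem[Jiang et al.(2025)]{juy}
Jiang, P., Y. Uematsu and T. Yamagata (2025). Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.

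\bibitem[Juodis and Sarafidis(2022)]{js}
Juodis, A. and V. Sarafidis (2022). An incidental parameters free inference approach for panels with common shocks. \emph{Journal of Econometrics} 229, 19--54.

\bibitem[Lewbel et al.(2025)]{lqt}
Lewbel, A., X. Qu and X. Tang (2025). Estimating social network models with link misclassification. arXiv:2509.07343.

\bibitem[Li et al.(2026)]{lpw}
Li, Y., \'A. de Paula and W. Wang (2026). Estimating network spillovers under dense measurement error. arXiv:2607.19625.

\bibitem[Madansky(1964)]{madansky}
Madansky, A. (1964). Instrumental variables in factor analysis. \emph{Psychometrika} 29, 105--113.

\bibitem[Moon and Weidner(2017)]{mw}
Moon, H. R. and M. Weidner (2017). Dynamic linear panel regression models with interactive fixed effects. \emph{Econometric Theory} 33, 158--195.

\bibitem[Newey and Robins(2018)]{nr}
Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

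\bibitem[Nickell(1981)]{nickell}
Nickell, S. (1981). Biases in dynamic models with fixed effects. \emph{Econometrica} 49, 1417--1426.

\bibitem[Pesaran(2006)]{pesaran}
Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74, 967--1012.

\bibitem[Yu et al.(2015)]{yws}
Yu, Y., T. Wang and R. J. Samworth (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102, 315--323.

\bibitem[Zhu et al.(2017)]{zhu}
Zhu, X., R. Pan, G. Li, Y. Liu and H. Wang (2017). Network vector autoregression. \emph{Annals of Statistics} 45, 1096--1123.

\end{thebibliography}

\end{document}
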